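# The Replica Formula for Coded MIMO Gaussian Channels with I.I.D. or Walsh–Hadamard Interference, at Every Block Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the mutual information of a large real MIMO Gaussian channel under joint decoding, when the interference matrix stays fixed for a whole codeword. The users may employ any power-limited codes chosen independently of the matrix. The information per symbol is given by a replica symmetric formula involving only single-user channels, with an error that vanishes as the number of users grows, uniformly in the codes and the block length. We prove this for matrices with i.i.d. symmetric entries of finite fourth moment, at any fixed load. We also prove it for the Walsh–Hadamard matrix with i.i.d. row gains of finite mean, when the users are identically distributed. The second result includes the replica prediction for randomly subsampled Walsh–Hadamard measurements at every positive noise level. As an application, we reduce the thermodynamical transition of LDPC-coded systems to a single-user condition.

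## 1. Introduction

Statistical mechanics predicts that a large multi-user channel decouples. Each user sees a Gaussian channel of its own, whose noise level is selected by minimising a free energy. Tanaka [1] derived this for binary CDMA, Guo and Verdú [2] extended it to general inputs, and Tanaka and Saad [3] applied the replica method to LDPC-coded CDMA.

Alamino and Saad [4] studied $L$ LDPC-coded transmitters and $O$ cooperating receivers, coupled by a matrix that does not change during the transmission. They took the block length $M$ to infinity and solved the replica equations for small $L$ and $O$. They left open the case of large $L$ and $O$ at a finite ratio.

Existing proofs do not reach that case. For i.i.d. matrices and $M=1$, Korada and Macris [5] proved one inequality, and the full formula was established in [6, 7]. Vector inputs of fixed dimension are treated through the concentration of an $M\times M$ overlap matrix [8]. In the related spiked matrix model, the dimension has been allowed to grow slowly [9]. But the overlap has rank at most $L$. When $M\gg L$, it cannot concentrate around a mean of full rank.

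Structured matrices, which are the main concern of [4], raise a further difficulty even for $M=1$. A replica formula for general spectra was proposed in [10, 11]. It has been proved for certain products of random matrices [12] and for rotationally invariant matrices at high temperature [13]. For Fourier and Hadamard matrices, there are results on Gaussian inputs [14] and on convex estimators and first-order algorithms [15]. We know of no proof of the mutual information formula for these matrices with general inputs. The replica value nevertheless serves as the benchmark in recent work on coded systems [16].

Here we prove the formula, uniformly in $M$, for two families. The first has i.i.d. symmetric entries of finite fourth moment. The second is the Walsh–Hadamard matrix with i.i.d. row gains of finite mean and identically distributed users. The codes need only satisfy a power constraint and be independent of the matrix. In particular, all users may share one code, without interleavers.

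Section 2 defines the model, and section 3 gives the formula and the method. Sections 4 and 5 treat the two families. Section 6 draws consequences for decoding. The proofs are in the appendix.

## 2. The Model

User $i$ has a code $A_i$, known to the decoder, and sends a codeword $t_i\in\mathbb R^M$. We assume that the pairs $(A_i,t_i)$ are independent and that
$$\mathbb E|t_i|^2\le M .$$
Formally, $A_i$ is arbitrary side information. In [4] it is a random parity-check matrix and $t_i$ is a uniform codeword in the $\pm1$ alphabet. When the pairs are identically distributed, we call their common law the *ensemble*.

At time $\mu=1,\dots,M$ the receivers observe
$$\mathbf r^\mu=S\,\mathbf t^\mu+\boldsymbol\nu^\mu .\tag{1}$$
The noise is standard Gaussian. The $O\times L$ interference matrix $S$ is independent of the users, known to the decoder, and the same for all $\mu$. We study
$$i_L=\frac1{LM}\,I(\mathbf t;\mathbf r\mid A,S),$$
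measured in nats. Up to an additive constant, this is the free energy of [4] at the Nishimori temperature.

For $M\times M$ matrices we write $\tau X=M^{-1}\operatorname{tr}X$. Scalar functions act on symmetric matrices through their eigenvalues, $\preceq$ is the semidefinite order, and $\|\cdot\|$ is the operator norm.

## 3. Replica Symmetric Formula

For an $M\times M$ matrix $\Lambda\succeq0$, the single-user information is
$$\mathcal I(\Lambda)=\frac1{LM}\sum_{i=1}^L I\big(t_i;\Lambda^{1/2}t_i+z\mid A_i\big),$$
where $z$ is standard Gaussian. The replica symmetric value is
$$\Phi=\min_{\Lambda\succeq0}\Big[\mathcal I(\Lambda)+\tfrac12\,\tau\psi(\Lambda)\Big].\tag{2}$$

The function $\psi$ depends only on the law of $S$ and is given in (5) and (6). In both cases it is nonnegative, nonincreasing and lower semicontinuous, and it vanishes beyond the mean received power $m$ of a user. The minimum is therefore attained with $\Lambda\preceq mI$.

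The upper bound on $i_L$ follows by replacing observations with single-user channels, one at a time. For the lower bound we compare the system with $k$ independent smaller systems joined by a few additional rows. The following lemma shows that these rows carry almost as much information as if their inputs were Gaussian. By an *error matrix* we mean an expected conditional covariance matrix.

**Lemma 1.** *Let $(X_l,A_l)$, $l=1,\dots,k$, be independent pairs with $X_l$ square integrable. Let $E_l$ be the error matrix of $X_l$ given $A_l$ and $\sqrt\eta X_l+z$. For matrices $B_l$ with $\|B_l\|^2\le\eta$, put*
$$E=\sum_lB_lE_lB_l^T,\qquad \kappa=\eta^{-2}\max_l\sum_{l'\ne l}\|B_l^TB_{l'}\|^2 .$$
*Then, with $Z$ an independent standard Gaussian vector,*
$$I\Big(X;\sum_lB_lX_l+Z\ \Big|\ A\Big)\ \ge\ \frac12\ln\det\Big(I+\frac{E}{1+\kappa}\Big).$$

The loss $\kappa$ does not involve the dimension, which is why our results are uniform in $M$.

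The information per user is bounded and essentially increasing in the system size. So there is a size at which joining $k$ systems gains almost nothing. At that size, the system's own rows must also behave as if their inputs were Gaussian. This gives a relation between the derivatives of the information, which we now formulate.

Take identically distributed users. Replace $S$ by $\sqrt s\,S$ and give the decoder the side channels $\Lambda^{1/2}t_i+z_i$. Let $F_L(s,\Lambda)$ be $2/(LM)$ times the total information, so that
$$F_L(1,0)=2i_L,\qquad F_L(0,\Lambda)=2\mathcal I(\Lambda).$$
Suppose that $y$ is concave, nondecreasing and $C^1$ on $[0,\infty)$, with $y(0)=0$ and $y'(0)=m$, and that
$$\psi(\lambda)=\sup_{e\ge0}[G(e)-\lambda e],\qquad G(e)=\int_0^1H_s(e)\,ds,\qquad H_s(e)=\frac{y(se)}s .\tag{3}$$

**Property (T).** *For every $\delta>0$ there is an integer $q$ such that the following holds whenever $2^q$ divides $L$. For every $M$, every ensemble, $s\in(0,1]$ and $\Lambda\succeq0$, there are a size $L'\in\{L,L/2,\dots,L/2^q\}$ and a matrix $\Sigma\succeq0$ with*
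$$F_{L'}(s',\Lambda')\le F_L(s,\Lambda)-(s-s')\,\tau H_s(\Sigma)+\tau[\Sigma(\Lambda'-\Lambda)]+3\delta\tag{4}$$
*for all $s'\in[0,s]$ and $\Lambda'\succeq0$.*

**Lemma 2.** *Assume (3) and (T). For every $\varepsilon>0$ there is an integer $q'$ such that $i_L\ge\Phi-\varepsilon$ for all $M$ and all ensembles, whenever $2^{q'}$ divides $L$.*

Several ingredients have precedents:

- Comparison of system sizes goes back to Guerra and Toninelli [17].
- Rotating independent copies to detect Gaussianity is used by Geng and Nair [18].
- The weak dependence of successive measurements is used by Reeves and Pfister [6].
- Lemma 1 develops the projection arguments for the entropic central limit theorem [19].
- Lemma 2 is related to the use of convexity in the Hamilton–Jacobi method [20].
- The use of symmetry and influences in A.5 follows an idea from the theory of Reed–Muller codes [21].

## 4. Random Interference

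Fix a load $\alpha>0$ and a signal-to-noise ratio $\gamma>0$. Let $O=\lfloor L/\alpha\rfloor$ and $S_{ji}=\sqrt{\gamma/L}\,\xi_{ji}$. The $\xi_{ji}$ are i.i.d. and symmetric about zero, with unit variance and finite fourth moment. Here $m=\gamma/\alpha$ and
$$\psi(\lambda)=\frac{v-1-\ln v}{\alpha},\qquad v=\min\{1,\alpha\lambda/\gamma\}.\tag{5}$$

**Theorem 1.** *There is a sequence $\varepsilon_L\to0$, depending only on $\alpha$, $\gamma$ and the law of $\xi$, such that*
$$|i_L-\Phi|\le\varepsilon_L$$
*for every block length $M$ and all independent users satisfying the power constraint.*

For $M=1$ this is the formula of [1, 2]. The theorem also covers $M$ proportional to $L$, and the order of limits in [4], where $M\to\infty$ first. The users may have different codes and rates, and (2) may have any number of local minima.

## 5. Walsh–Hadamard Interference

Let $O=L$ and $S=D^{1/2}U$, where $U$ is a deterministic orthogonal matrix. The diagonal matrix $D$ has i.i.d. entries $d\ge0$, with law $\pi$ and finite mean $m$. Put
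$$\psi(\lambda)=\sup_{c\ge0}\big[\mathbb E\ln(1+dc)-\ln(1+\lambda c)\big].\tag{6}$$

For $L=2^n$, the Walsh–Hadamard matrix is
$$U_L(a,i)=L^{-1/2}(-1)^{a\cdot i},\qquad a,i\in\mathbb F_2^n .$$
The channel is then equivalent to the one with matrix $U_LD^{1/2}U_L$. For $L=2$ this has the form of the symmetric interference matrix of [4].

**Theorem 2.**

*(a) For every orthogonal $U$, all $L$ and $M$, and all independent users satisfying the power constraint, $i_L\le\Phi$.*

*(b) If $U=U_L$ and the users are also identically distributed, then $i_L\ge\Phi-\varepsilon_L$, where $\varepsilon_L\to0$ depends only on $\pi$.*

Thus the Walsh–Hadamard matrix is asymptotically optimal among orthogonal matrices chosen without knowledge of the gains, for all ensembles at once.

For $M=1$, the saddle point equations of (2) are
$$e=\operatorname{mmse}(\lambda),\qquad e=\mathbb E\frac c{1+dc},\qquad \lambda=\frac1e-\frac1c .$$
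The last two say that $\lambda$ is the $R$-transform of $\pi$ at $-e$, as predicted in [10, 11]. Gains $d\in\{0,\gamma\}$ describe random subsampling of the rows.

In both theorems the information is self-averaging. Deleting row $j$ changes it by at most $\ln(1+|S_j|^2)/(2L)$, by (F3) below. The Efron–Stein inequality therefore bounds its variance over $S$ by $O(1/L)$, uniformly in $M$.

## 6. Decoding Performance

In this section the users are identically distributed, and the channel is that of Theorem 1 or Theorem 2(b).

### 6.1 The Thermodynamical Transition

Let the users send uniform codewords from binary codes drawn from a permutation-invariant ensemble, such as the LDPC ensemble of [4]. Define
$$h_M(\lambda)=\frac1M H\big(t\mid\sqrt\lambda\,t+z,A\big),\qquad \varepsilon'_M=\frac{m+\ln(1+mM)}{2M}.$$

**Corollary 1.** *For such an ensemble,*
$$\Big|\frac{H(\mathbf t\mid\mathbf r,A,S)}{LM}-\max_{\lambda\ge0}\big[h_M(\lambda)-\tfrac12\psi(\lambda)\big]\Big|\le\varepsilon_L+\varepsilon'_M .$$

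As $L,M\to\infty$ in any manner, the conditional entropy per symbol vanishes exactly when the single-user entropy curve lies asymptotically below $\psi/2$.

### 6.2 The Gap to Shannon's Limit

Let $i_B(\lambda)$ be the capacity of the scalar Gaussian channel with $\pm1$ inputs. By our theorems, the limiting information rate of uncoded uniform $\pm1$ inputs is
$$\mathcal C=\min_\lambda\big[i_B(\lambda)+\tfrac12\psi(\lambda)\big].$$
Define $\rho$ by $i_B(\rho)=\mathcal C$.

**Corollary 2.** *Suppose that all users send uniform codewords of one binary linear code, in which no two positions agree in every codeword. Then $i_L\ge\mathcal I(\rho I)-\varepsilon_L$. For the ensembles of Corollary 1, the same holds with error $\varepsilon_L+\varepsilon'_M$.*

For these codes, the large system is asymptotically at least as informative as a scalar channel of capacity $\mathcal C$. The gap in rate between the thermodynamical transition and $\mathcal C$ is therefore no larger than the code's single-user gap.

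### 6.3 The Estimation Error

Let $e_L(x)$ be the minimum mean-square error per symbol when the decoder also has side channels $\sqrt x\,t_i+z_i$. Let $\Lambda_x$ minimise $\mathcal I(\Lambda+xI)+\frac12\tau\psi(\Lambda)$. Let $e_*(x)$ be the single-user error per symbol at $\Lambda_x+xI$.

**Corollary 3.** $\displaystyle\int_0^\infty\big(e_L(x)-e_*(x)\big)^2dx\le8\varepsilon_L .$

## 7. Conclusions

For the two families considered, joint decoding reduces to a single-user problem at every block length. This determines the free energy in the finite-load limit raised in [4]. It also shows that the replica formula holds for a matrix whose eigenvectors are deterministic.

The proof gives no useful rate for $\varepsilon_L$. It does not cover codes designed with knowledge of $S$, prescribed deterministic gains, or the cyclic Fourier matrix. It also leaves open the dynamical transition, which concerns iterative decoding.

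## Appendix A. Proofs

### A.1 Preliminaries

An observation $BX+Z$ has *precision* $K=B^TB$, and precisions of independent observations add. Let $I(K)$ and $E(K)$ be the information and the error matrix, conditional on any side information. We use five facts.

**(F1)** $I(K)$ is concave, with gradient $E(K)/2$ [22].

**(F2)** $E(K)$ is nonincreasing, and $E(K)\preceq K^{-1}$ for $K\succ0$. By (F1), the information added by an observation decreases when other observations are added. In particular, several observations add at most the sum of what each adds alone.

**(F3)** Let $V$ have error matrix $C$ given the current data. After an observation $\sqrt gV+z$ with *gain* $g$, its error matrix satisfies
$$E(g)\preceq C(I+gC)^{-1}.$$
This follows by estimating the residual linearly. The information added is at most $\frac12\ln\det(I+gC)$.

**(F4)** Suppose that the gains of several observations are nondecreasing functions of i.i.d. real variables, one for each observation. Replacing these variables by a single common one cannot increase the expected information. Indeed, for two groups of observations, (F2) gives
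$$\phi(x,x)+\phi(x',x')\le\phi(x,x')+\phi(x',x),$$
where $\phi$ is the information. Average this and split off one observation at a time.

**(F5)** In (F3), suppose that $C\preceq I/\delta$, and put
$$\Delta(g)=\tau\big[C(I+gC)^{-1}-E(g)\big]\ge0 .$$
Since $E(g)$ is nonincreasing, $\Delta(g')\ge\Delta(g)-(g'-g)/\delta^2$ for $g'\ge g$. Hence $\int_0^b\Delta\le\zeta$ implies
$$\Delta(g)\le(1+\delta^{-2})\sqrt\zeta\qquad\text{for }g\le b-\sqrt\zeta .$$
The same holds for averages of such functions $\Delta$.

We also need a way to exchange one kind of observation for another.

**Lemma 3.** *Let $\phi$ be a function of two nonnegative integers, with $\omega(p,j):=\phi(p+1,j)-\phi(p,j)\in[0,\beta]$. Suppose that*
$$\phi(p,j+1)-\phi(p,j)\le\omega(p-1,j)+a\qquad(p\ge1).$$
*Then $\phi(0,n)\le\phi(n,0)+na+3\beta\sqrt n$.*

*Proof.* The hypothesis gives
$$\phi(p,j+1)\le\phi(p+1,j)+a+\omega(p-1,j)-\omega(p,j).$$
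Sum along $(p,j)=(w+l,n-1-l)$ for $0\le l<n$. Then average over $w=1,\dots,W$, where $W=\lceil\sqrt n\rceil$. The $\omega$ terms telescope in $w$ and contribute at most $n\beta/W$. Finally, $\phi(0,n)\le\phi(w,n)$ and $\phi(w+n,0)\le\phi(n,0)+W\beta$. ∎

### A.2 Proof of Lemma 1

Let $Y=\sum_lB_lX_l+Z$. With independent standard Gaussian vectors $W_l$, define
$$Z_l=\eta^{-1/2}B_l^TZ+(I-B_l^TB_l/\eta)^{1/2}W_l,$$
$$V_l=X_l+\eta^{-1/2}Z_l,\qquad N_l=X_l-\mathbb E[X_l\mid A_l,V_l].$$
Each $Z_l$ is standard Gaussian, so $\operatorname{Cov}N_l=E_l$.

The vector $Z_l^\perp=Z-\eta^{-1/2}B_lZ_l$ is independent of $Z_l$, and
$$Y=B_lV_l+Z_l^\perp+\sum_{l'\ne l}B_{l'}X_{l'} .$$
Together with the other pairs, $Z_l^\perp$ is independent of $(X_l,A_l,Z_l)$. Therefore $\mathbb E[N_l\mid Y,A]=0$.

Since $N_l$ is orthogonal to $V_l$, we have $\mathbb E N_lZ_l^T=-\sqrt\eta E_l$, and so $\mathbb EN_lZ^T=-E_lB_l^T$. Thus $N=\sum_lB_lN_l$ satisfies
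$$\mathbb E[N\mid Y,A]=0,\qquad \mathbb E\,NZ^T=-E .\tag{A1}$$

We next bound $\operatorname{Cov}N$. Its diagonal terms sum to $E$. For $l\ne l'$, the vectors $N_l$ and $N_{l'}$ are independent given $(Z_l,Z_{l'})$. Write
$$\mathbb E[N_l\mid Z_l]=-\sqrt\eta\,E_lZ_l+R_l(Z_l),$$
where $R_l$ contains only Hermite components of degree at least two. The cross-covariance of $Z_l$ and $Z_{l'}$ is $B_l^TB_{l'}/\eta$. The linear parts therefore contribute
$$\sum_{l\ne l'}B_lE_lB_l^TB_{l'}E_{l'}B_{l'}^T\preceq E^2 .$$

Hermite components of different degrees are uncorrelated. Those of degree $j$ have correlation at most $(\|B_l^TB_{l'}\|/\eta)^j$. For a vector $u$, put $v_l^2=u^TB_lE_lB_l^Tu$. The remainders contribute at most
$$\eta^{-2}\sum_{l\ne l'}\|B_l^TB_{l'}\|^2v_lv_{l'}\le\kappa\,u^TEu$$
to the variance of $u\cdot N$. Hence
$$\operatorname{Cov}N\preceq(1+\kappa)E+E^2.\tag{A2}$$

Let $\tilde Z=Z-\mathbb E[Z\mid Y,A]$ and $Q=((1+\kappa)I+E)^{-1}$. By (A1) and (A2),
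$$0\preceq\operatorname{Cov}(\tilde Z+QN)\preceq\operatorname{Cov}\tilde Z-QE .$$
The matrix $\operatorname{Cov}\tilde Z$ is also the error matrix of $\sum_lB_lX_l$.

Now apply this bound with $\sqrt gB_l$ in place of $B_l$, for $0<g\le1$. The error matrix of $\sum_lB_lX_l$ at gain $g$ is at least $E((1+\kappa)I+gE)^{-1}$. Integration over $g$, using (F1), proves the lemma. ∎

### A.3 Proof of Lemma 2

Take an integer $n$, and put $h=1/n$, $s_j=1-jh$, $\Lambda_0=0$ and $L_0=L$. Suppose that $2^{qn}$ divides $L$. For $0\le j<n$, apply (T) at $(L_j,s_j,\Lambda_j)$ to obtain $L_{j+1}$ and $\Sigma_j$, and set
$$\Lambda_{j+1}=\Lambda_j+hH'_{s_j}(\Sigma_j).$$

The map $E\mapsto\tau H_s(E)$ is concave. So for every $E\succeq0$,
$$\tau H_s(E)-\tau[H_s'(\Sigma)E]\le\tau H_s(\Sigma)-\tau[H'_s(\Sigma)\Sigma].$$
Inserting this in (4) and summing over $j$ gives
$$2\mathcal I(\Lambda_n)+\tau\Big[h\sum_{j<n}H_{s_j}(E)-\Lambda_nE\Big]\le2i_L+3n\delta .$$

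By concavity of $y$, the function $H_s(e)$ is nonincreasing in $s$ and at most $me$. Hence $h\sum_jH_{s_j}(e)\ge G(e)-hme$. Taking the supremum over $E$ commuting with $\Lambda_n$, we obtain
$$2\mathcal I(\Lambda_n)+\tau\psi(\Lambda_n+hmI)\le2i_L+3n\delta .$$
The power constraint and (F1) give $2\mathcal I(\Lambda_n+hmI)\le2\mathcal I(\Lambda_n)+hm$. Thus
$$2\Phi\le2i_L+3n\delta+m/n .$$
Choose $n$ large and then $\delta$ small. ∎

### A.4 Random Interference

Equation (3) holds with $G(e)=\alpha^{-1}\ln(1+\gamma e)$ and $y(e)=me/(1+\gamma e)$.

**Upper bound.** Fix $\Lambda\preceq mI$. Let $\phi(p,j)$ be the information from $j$ rows and side channels of precision $p\Lambda/O$. Let $\Sigma$ be the corresponding error matrix of a codeword, averaged over the users.

For a fresh row, $L^{-1/2}\sum_i\xi_it_i$ has error matrix $\Sigma$. By (F3) and Hadamard's determinant inequality in the eigenbasis of $\Lambda$, this row adds at most
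$$\tfrac12\ln\det(I+\gamma\Sigma)\le\tfrac\alpha2\operatorname{tr}\psi(\Lambda)+\tfrac\alpha2\operatorname{tr}\Lambda\Sigma .$$
By (F1) and (F2), the last term is at most $\omega(p-1,j)$. Lemma 3, with $n=O$ and $\beta=LMm/(2O)$, gives
$$i_L\le\Phi+\frac{3m}{2\sqrt O}.$$

**Splitting.** Let $k$ be a power of two, and divide $k\ell$ users into $k$ blocks of size $\ell$. A *batch* consists of $k$ independent rows, one supported on each block, with entries $\xi/\sqrt\ell$. A *full row* has entries $\xi/\sqrt{k\ell}$ on all users. Both are observed at the same bounded gain.

Rotating a batch by $U_k$ preserves its information. Since $\xi$ is symmetric, each rotated row has the law of a full row. By (F2), a batch therefore adds at most $k$ times as much as one fresh full row. This in turn is at most what the preceding $k$ full rows added.

Apply Lemma 3 with $a=0$ and $\beta=O(kM)$, where $p$ counts groups of $k$ full rows and $j$ counts batches. We obtain the following, in the presence of any other independent observations.

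> **(S)** Replacing $kn$ full rows by $n=O(\ell)$ batches increases the information per symbol by at most $O(\ell^{-1/2})$, uniformly in $k$ and $M$.

**Property (T).** Fix $\delta$. We choose $\eta$ small, then a large power of two $k$, then a large integer $J$, and finally $q$. A quantity is called *small* if these choices make it arbitrarily small, uniformly in $M$, the ensemble, $s$ and $\Lambda$. The notation $o(1)$ refers to $q\to\infty$.

Let $F_L^+$ be defined like $F_L$, with $L/k$ additional rows at gain $2\gamma$. Consider $L'=L/k^j$ for $1\le j\le J$, and $x\in[\delta,2\delta]$. Evaluate all functions at $(s,\Lambda+xI)$.

Let $\Sigma$ be the user-averaged error matrix of the system $F_{L'}$. Let $\Sigma_\eta$ be the same matrix with a further side channel of gain $\eta$. Then $\Sigma_\eta\preceq\Sigma\preceq I/\delta$ and $\tau\Sigma\le1$.

By (S), up to $o(1)$, the quantity $F^+_{kL'}$ is at least the value for $k$ independent copies of $F_{L'}$ joined by the $L'$ additional full rows. Apply Lemma 1 conditionally on these rows. Take $X_l$ to be the codewords of copy $l$, take $A_l$ to be all its data, and put
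$$B_l=\sqrt{\frac{2\gamma}{kL'}}\;\Xi_l\otimes I_M ,$$
where the $\Xi_l$ are independent $L'\times L'$ matrices with entries $\xi$.

Under the fourth moment assumption, $\|\Xi_l\|^2/L'\to4$ in probability [23]. So with probability $1-o(1)$ we have $\|B_l\|^2\le10\gamma/k\le\eta$ for all $l$, and $\kappa\le100\gamma^2/(k\eta^2)$.

The matrix $E$ of Lemma 1 is an average of $k$ i.i.d. matrices with mean $2\gamma I_{L'}\otimes\Sigma_\eta$. Since $E_l\preceq I/\eta$, each has mean-square normalised Frobenius norm $O(\eta^{-2})$. The normalised $\ln\det(I+\cdot)$ is 1-Lipschitz in that norm on positive semidefinite matrices. Consequently,
$$k(F^+_{kL'}-F_{L'})\ge\tau\ln(I+2\gamma\Sigma_\eta)-O\big(1/(\eta\sqrt k)\big)-o(1).\tag{A3}$$

Now add one fresh row to the system $F_{L'}$. Define $E(g)$ and $\Delta(g)$ for this row as in (F5), with $C=\Sigma$. By (F2),
$$k(F^+_{L'}-F_{L'})\le\int_0^{2\gamma}\tau E(g)\,dg=\tau\ln(I+2\gamma\Sigma)-\int_0^{2\gamma}\Delta .$$
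Combining this with (A3) gives
$$\int_0^{2\gamma}\Delta\le k(F^+_{kL'}-F^+_{L'})+2\gamma\,\tau(\Sigma-\Sigma_\eta)+O\big(1/(\eta\sqrt k)\big)+o(1).$$

Average over $j$ and $x$. The first term on the right telescopes in $j$. Its average is at most $k(m+2\gamma)/J$, because $F^+-2\mathcal I(\Lambda+xI)$ lies in $[0,m+2\gamma]$ at every size. The average of the second term is at most $2\gamma\eta/\delta$. Hence the integral is small for some $j$ and $x$, and by (F5) so is $\Delta(s\gamma)$.

An existing row is accompanied by one row fewer than the fresh row, so its error is at least $\tau E(s\gamma)$. By (F1),
$$\partial_sF_{L'}\ge\frac{\lfloor L'/\alpha\rfloor}{L'}\,\gamma\,\tau E(s\gamma)\ge\tau H_s(\Sigma)-\text{small}.$$

The function $F_{L'}$ is jointly concave, with $\Lambda$-gradient $\Sigma$ relative to $\tau$. Moreover, (S) gives
$$F_{L'}(s,\Lambda+xI)\le F_L(s,\Lambda)+2\delta+o(1).$$
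The tangent plane at $(s,\Lambda+xI)$ now yields (4).

**Arbitrary sizes and users.** Fix $\varepsilon$ and take $q'$ from Lemma 2. Choose a power of two $k$ with $L^{1/3}\le L/k<2L^{1/3}$. Let $\ell$ be the largest multiple of $2^{q'}$ not exceeding $L/k$. Then $k\ell/L\to1$.

Select $k$ disjoint blocks of $\ell$ users uniformly at random. Condition on the remaining codewords and keep $k\lfloor\ell/\alpha\rfloor$ rows. Neither operation increases the information. Then apply (S).

Except with probability at most $\ell^2/L$, the users of a block can be coupled with $\ell$ independent draws from the following ensemble: choose a uniform label $i$, reveal it, and draw $(A_i,t_i)$. This ensemble has the same function $\mathcal I$ as the original users. Since $F_\ell(s,0)$ is $m$-Lipschitz in $s$,
$$2i_L\ge\frac{k\ell}L\,F_\ell(k\ell/L,0)-o(1)\ge2\Phi-2\varepsilon-o(1)$$
as $L\to\infty$, uniformly in $M$ and the users. This proves Theorem 1. ∎

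### A.5 Walsh–Hadamard Interference

Write $V_a=\sum_iU(a,i)t_i$. Independence of the users gives $\tau\operatorname{Cov}V_a\le1$.

**Upper bound.** Rotate the time axis so that $\Lambda$ is diagonal, with entries $\lambda_\mu$. Give each scalar $V_a^\mu$ its own independent gain with law $\pi$. By (F4), this cannot decrease the information.

Replace these gains by $\lambda_\mu$, one at a time. Let $e(g)$ be the error of the scalar concerned when its gain is $g$. By (F3), $1/e(g)-g$ is positive and nondecreasing. Choose $c\ge0$ with $e(\lambda_\mu)=c/(1+\lambda_\mu c)$. Then $e(g)\le c/(1+gc)$ for $g\ge\lambda_\mu$, and the reverse inequality holds for $g\le\lambda_\mu$. The information lost in this replacement is
$$\tfrac12\,\mathbb E\int_{\lambda_\mu}^de(g)\,dg\le\tfrac12\,\mathbb E\ln\frac{1+dc}{1+\lambda_\mu c}\le\tfrac12\psi(\lambda_\mu).$$
Since $U$ is orthogonal, the final precision is $I_L\otimes\Lambda$, with information $LM\mathcal I(\Lambda)$. This proves (a).

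**Reduction of the gain law.** Couple $d$ to a finitely supported $d'$ with an atom at zero and $\mathbb E|d-d'|\le\varepsilon^3$. This changes $i_L$ by at most $\varepsilon^3/2$.

Restricting the supremum in (6) to $c\le c_0$ loses at most $1/(c_0\lambda)$. Taking $c_0=\varepsilon^{-2}$ gives $\psi_d(\lambda)\le\psi_{d'}(\lambda)+2\varepsilon$ for $\lambda\ge\varepsilon$. Replacing $\Lambda$ by $\Lambda+\varepsilon I$ then gives $\Phi_d\le\Phi_{d'}+3\varepsilon/2$. It therefore suffices to prove (b) for finitely supported $\pi$ with $\pi(0)>0$.

For such $\pi$, the map $e(c)=\mathbb E[c/(1+dc)]$ is an increasing bijection of $[0,\infty)$. Put
$$G(e)=\sup_{c>0}\big[\mathbb E\ln(1+dc)+\ln(e/c)+1-e/c\big].$$
The expression is concave in $1/c$ and is maximal where $e=e(c)$. Thus $G(0+)=0$ and
$$y(e):=eG'(e)=\mathbb E\frac{dc}{1+dc},\qquad y'(e)=\frac{\mathbb E[d(1+dc)^{-2}]}{\mathbb E[(1+dc)^{-2}]}.$$
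Increasing $c$ shifts the weights $(1+dc)^{-2}$ towards smaller $d$, so $y$ is concave. Maximising $G(e)-\lambda e$ first over $e$ recovers (6). Hence (3) holds, and
$$H_s\Big(\mathbb E\frac c{1+sdc}\Big)=\mathbb E\frac{dc}{1+sdc}.\tag{A4}$$

It remains to prove (T). We use the same conventions for $\eta,k,J,q$ as in A.4.

**Step 1: comparison of sizes.** Let $b=1+\max\operatorname{supp}\pi$ and $\theta=1/k$. Define $F_L^u$ by deleting row $0$ and *marking* each other row independently with probability $u$. A marked row has gain $g_a=b$, and an unmarked row has $g_a=sd_a$. The function $F_L^u$ is jointly concave in $(s,\Lambda)$, and
$$F_L-b/L\le F_L^u\le F_L+bu.\tag{A5}$$

Consider $L'=L/k^j$ with $1\le j\le J$, together with $x\in[\delta,2\delta]$ and $u\in[\theta/2,\theta]$. Evaluate all functions at $(s,\Lambda+xI)$.

Since $U_{kL'}=U_k\otimes U_{L'}$, the rows of the larger system are indexed by pairs $(v,a)$. If their gains depend only on $a$, this system is equivalent to $k$ copies of the smaller one, which are independent given the gains. Deleting the rows $(v,0)$ and using (F4), we get
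$$F^{2\theta}_{kL'}\ge F^{2\theta}_{L'}.\tag{A6}$$

To refine this, define $\theta'\in[\theta,2\theta]$ by $(1-u)(1-\theta')=1-2\theta$. A gain in $F^{2\theta}_{kL'}$ can be written as $\max(g_{va},b\chi_{va})$. Here $g_{va}$ is distributed as in $F^u$, and $\chi_{va}$ is an independent Bernoulli variable with mean $\theta'$.

Apply (F4) twice, to make $g_{va}=g_a$ and then $\chi_{va}=\chi_v$. The result is $k$ copies of $F^u_{L'}$ with common gains. For each $v$ in $\mathcal V=\{v:\chi_v=1\}$, there are additional observations of the rows $(v,a)$, $a\neq0$, at gains $b-g_a$.

Condition on $g$ and $\mathcal V$, and put $\hat\theta=|\mathcal V|/k$. Apply Lemma 1 with $X_l=(V_a)_{a\ne0}$ in copy $l$, and with
$$B_l=(U_k(v,l))_{v\in\mathcal V}\otimes\operatorname{diag}\big(\sqrt{b-g_a}\big)\otimes I_M .$$
Let $P$ be the projection onto the rows of $U_k$ indexed by $\mathcal V$. Then $\|B_l^TB_{l'}\|\le b|P_{ll'}|$ and $\sum_{l'}P_{ll'}^2=P_{ll}=\hat\theta$. So $\|B_l\|^2\le b\hat\theta$ and $\kappa\le b^2\hat\theta/\eta^2$.

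Translating the users by $w$ preserves their joint law and multiplies $V_a$ by $(-1)^{a\cdot w}$. The error matrix of $(V_a)_a$ at fixed gains is therefore block diagonal. Call its blocks $E_a$, or $E_a^\eta$ when the side channel of gain $\eta$ is added. Write $\langle\cdot\rangle$ for $(1/L')\sum_{a\ne0}\mathbb E[\cdot]$.

The rows of $U_k$ are orthonormal. So the matrix $E$ of Lemma 1 consists of $|\mathcal V|$ copies of each block $(b-g_a)E_a^\eta$. The additional observations therefore increase $F$ by at least
$$\hat\theta\Big[\big\langle\tau\ln(I+(b-g_a)E_a^\eta)\big\rangle-b^2\hat\theta/\eta^2\Big].$$
If $b\hat\theta>\eta$, Lemma 1 does not apply. But then the bracket is negative for $\eta\le1$, so the bound still holds. Since $\mathbb E\hat\theta=\theta'$ and $\mathbb E\hat\theta^2\le3\theta\theta'$,
$$F^{2\theta}_{kL'}-F^u_{L'}\ge\theta'\Big[\big\langle\tau\ln(I+(b-g_a)E_a^\eta)\big\rangle-\frac{3b^2}{k\eta^2}\Big].\tag{A7}$$

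**Step 2: the rows behave as Gaussian vectors.** Let $E_a(g)$ be the error matrix of $V_a$ when its own gain is reset to $g$. Put $C_a=E_a(0)\preceq I/\delta$. These matrices depend only on the other gains. By (F2),
$$F^{2\theta}_{L'}-F^u_{L'}\le\theta'\Big\langle\int_{g_a}^b\tau E_a(g)\,dg\Big\rangle .$$

Let $\Sigma$ and $\Sigma_\eta$ be the user-averaged error matrices of $F^u_{L'}$, without and with the further side channel. By orthogonality, they are also the averages of $\mathbb EE_a$ and $\mathbb EE_a^\eta$ over all rows. Subtracting the last inequality from (A7) gives
$$\Big\langle\tau\ln(I+(b-g_a)E_a)-\int_{g_a}^b\tau E_a(g)\,dg\Big\rangle\le\zeta,\tag{A8}$$
where
$$\zeta=k\big(F^{2\theta}_{kL'}-F^{2\theta}_{L'}\big)+b\,\tau(\Sigma-\Sigma_\eta)+\frac{3b^2}{k\eta^2}\ge0 .$$
As in A.4, the average of $\zeta$ over $(j,x,u)$ is at most $kb/J+b\eta/\delta+3b^2/(k\eta^2)$, which is small.

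Invertible linear maps of the index space permute the users and the rows. They act transitively on ordered pairs of distinct nonzero rows. Hence $C=\mathbb EC_a$ does not depend on $a\ne0$. Likewise
$$\iota=\mathbb E\,\tau\big[C_a-C_a|_{a'\text{ marked}}\big]$$
is the same for all $a'\notin\{0,a\}$.

Differentiating the product measure gives $(L'-2)\iota\le-\partial_u\tau C$. Since $0\le\tau C\le1$, the average of the right side over $u$ is at most $2k$. By Markov's inequality, we can fix $(j,x,u)$ such that
$$\zeta\text{ is small}\qquad\text{and}\qquad(L'-2)\iota\le6k.\tag{A9}$$

The quantity averaged in (A8) is nonnegative by (F3). Restrict it to the event $g_a=0$. This event has probability at least $\pi(0)/2$ and is independent of $E_a(\cdot)$. Then (F5) shows that
$$\mathbb E\,\tau\big[C_a(I+gC_a)^{-1}-E_a(g)\big]\ \text{ is small for all }g\le b-1.\tag{A10}$$
The matrix in brackets is positive semidefinite, so it is also small in expected normalised trace norm.

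**Step 3: $C_a$ concentrates.** We show that $\mathbb E\,\tau[(C_a-C)^2]=o(1)$.

The matrix $C_a$ is a function of the i.i.d. gains $g_{a'}$, $a'\notin\{0,a\}$. These take finitely many values, with probabilities bounded below in terms of $\pi$ and $k$. Let $D_{a'}$ be the identity minus the expectation over $g_{a'}$. The operator $\sum_{a'}D_{a'}$ multiplies a Hoeffding component by its order.

For $0\preceq Y\preceq I/\delta$ we have $\tau(Y^2)\le\tau(Y)/\delta$. Since $C_a|_{a'\text{ marked}}$ does not depend on $g_{a'}$, (A9) gives
$$\sum_{a'}\mathbb E\,\tau\big[(D_{a'}C_a)^2\big]\le(L'-2)\iota/\delta\le6k/\delta .$$
Components of order greater than $p$ therefore contribute at most $6k/(\delta p)$ to the variance.

Every entry of $C_a$ is invariant under the linear maps that fix $a$. Let $\mathcal H$ be the space of invariant real functions with components of orders $1,\dots,p$ only. Its dimension is bounded independently of $L'$. Indeed, the orbit of a $p$-tuple of rows is determined by the linear relations among these rows and $a$.

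For $\varphi$ in an orthonormal basis of $\mathcal H$, put $Y=\mathbb E[\varphi C_a]$ and $f=\tau(YC_a)$. The contribution of $\varphi$ to the variance is $\tau(Y^2)=\mathbb E[\varphi f]$. We have $\|Y\|\le1/\delta$, so
$$|f|\le\delta^{-2},\qquad\|D_{a'}f\|_1\le2\iota/\delta,\qquad\|D_{a'}f\|_{4/3}=O(L'^{-3/4}).$$

Let $\tilde\varphi$ be obtained from $\varphi$ by dividing each component by its order. Then $\sum_{a'}\|D_{a'}\tilde\varphi\|_2^2\le1$. By hypercontractivity [24], functions of order at most $p$ satisfy $\|\cdot\|_4\le K_p\|\cdot\|_2$, where $K_p$ depends only on $p$ and the smallest atom. Thus
$$\mathbb E[\varphi f]=\sum_{a'}\mathbb E[D_{a'}\tilde\varphi\,D_{a'}f]\le K_p\sum_{a'}\|D_{a'}\tilde\varphi\|_2\|D_{a'}f\|_{4/3}=O(L'^{-1/4}).$$
None of the constants depends on $M$. Letting $L'\to\infty$ and then $p\to\infty$ proves the claim.

**Step 4: the tangent plane.** The map $C\mapsto C(I+gC)^{-1}$ is 1-Lipschitz in Frobenius norm on positive semidefinite matrices. By Step 3 and (A10), the difference $\mathbb EE_a(g)-C(I+gC)^{-1}$ is therefore small in normalised trace norm, for all $g\le b-1$.

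The marked rows and row $0$ have total weight at most $\theta+1/L'$. So, up to small errors in that norm,
$$\Sigma\approx\mathbb E_d\big[C(I+sdC)^{-1}\big],\qquad \partial_sF^u_{L'}\approx\tau\,\mathbb E_d\big[dC(I+sdC)^{-1}\big].$$
Apply (A4) to the eigenvalues of $C$. Since $H_s$ is $m$-Lipschitz, we obtain
$$\partial_sF^u_{L'}\ge\tau H_s(\Sigma)-\text{small}.$$

Finally, (A5) and (A6) give
$$F^u_{L'}(s,\Lambda+xI)\le F_L(s,\Lambda)+2\delta+2b\theta,\qquad F_{L'}\le F^u_{L'}+b/L' .$$
The tangent plane of $F^u_{L'}$ at $(s,\Lambda+xI)$ yields (4). Lemma 2 completes the proof of Theorem 2. ∎

### A.6 Decoding Performance

Suppose that a group of orthogonal maps of $\mathbb R^M$ preserves the law of the random measure $\mathbb P(t\in\cdot\mid A)$. In both proofs of (T), $\Sigma$ is an averaged error matrix. It therefore commutes with the group whenever $\Lambda$ does. So all the matrices constructed in A.3 commute with the group.

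The lower bound thus holds with the minimum in (2) restricted to such matrices. Comparing it with the upper bound as $L\to\infty$, we find that this restriction does not change $\Phi$.

*Proof of Corollary 1.* The case $M=1$ is immediate, so let $M\ge2$. A matrix $\Lambda\preceq mI$ that commutes with all permutations equals $\lambda I$ except in the all-ones direction. By (F3),
$$|\mathcal I(\Lambda)-\mathcal I(\lambda I)|\le\frac{\ln(1+mM)}{2M}.$$
Also $\tau\psi(\Lambda)\ge(1-1/M)\psi(\lambda)$. The minimum in (2) over scalar matrices is at most $m/2$, so it exceeds $\Phi$ by at most $\varepsilon'_M$. Subtract from $H(t\mid A)/M$ and apply the theorems. ∎

*Proof of Corollary 2.* For the linear code, multiplication by a codeword is a symmetry. The assumption on positions then forces $\Lambda$ to be diagonal. For the ensembles of Corollary 1 we may take $\Lambda$ scalar, at cost $\varepsilon_M'$.

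For diagonal $\Lambda$, the symmetry of the binary Gaussian channel gives
$$\mathcal I(\Lambda)=\tau\,i_B(\Lambda)-\mathcal D(\Lambda).$$
Here $\mathcal D$ is the expected relative entropy per symbol of the output law given the code, with respect to the output law for uniform inputs. Data processing gives $\mathcal D(\min(\Lambda,\rho))\le\mathcal D(\rho I)$. Therefore
$$\mathcal I(\Lambda)+\tfrac12\tau\psi(\Lambda)\ge\tau\big[i_B(\min(\Lambda,\rho))+\tfrac12\psi(\Lambda)\big]-\mathcal D(\rho I)\ge\mathcal C-\mathcal D(\rho I)=\mathcal I(\rho I).$$
The theorems now give the claim. ∎

*Proof of Corollary 3.* Put $f(x)=F_L(1,xI)/2$ and
$$f_*(x)=\min_\Lambda\big[\mathcal I(\Lambda+xI)+\tfrac12\tau\psi(\Lambda)\big].$$
Including the side channel in $A_i$, the theorems give $|f-f_*|\le\varepsilon_L$ for all $x$.

Both functions are concave. Almost everywhere, their derivatives are $e_L/2$ and $e_*/2$, which lie in $[0,1/2]$. Integration by parts gives $\int_0^\infty(f'-f_*')^2dx\le2\varepsilon_L$, as required. ∎
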